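# Geometric Entries and Independent Bits in Random Contingency Tables with Arbitrary Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the joint distribution of a small set of entries of a uniformly random contingency table, with no assumptions on the dimensions or the margins. Any $o(t)$ entries outside the $t$ largest rows and the $t$ largest columns are asymptotically independent and geometric. In the remaining rows and columns an entry need not be geometric, but its least significant bits still behave as Barvinok's typical table predicts, provided an explicit parameter $W$ is large. This holds for $(\frac12-o(1))\log_2W$ bits, and the constant $\frac12$ is best possible. The results answer a question of Barvinok for arbitrary margins, confirm a suggestion of DeSalvo and Zhao, and disprove a conjecture of Dittmer, Lyu and Pak.

## 1. Introduction

### 1.1. Background

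An $(r,c)$-contingency table is an $m\times n$ matrix of nonnegative integers with row sums $r$ and column sums $c$. The uniform distribution on these tables serves as a null model in statistics [9], and much effort has gone into sampling from it. Sparse tables can be sampled exactly in linear time [1], and a polynomial-time exact sampler for all margins was recently announced [15]. A sampler, however, does not tell us the distribution of the entries.

There is a natural guess. Independent geometric random variables with parameters of the form $\alpha_i\beta_j$ give a uniform table when conditioned on the margins. Barvinok [2] chose the parameters so that the expected margins are $(r,c)$, and called the matrix of means the *typical table*. He asked whether the entries of a uniform table are asymptotically geometric, and whether the typical table gives their means. He also showed that the typical table can have one enormous entry, even for the margins $r=c=(3n,n,\dots,n)$.

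DeSalvo and Zhao [8] sample a table one bit at a time, using the bits of geometric variables as proposals. In view of Barvinok's example, they suggested [8, §1.2] asking for the joint distribution of the least significant bits instead.

The earlier answers known to us require regular margins:

- For a single linear constraint the result is classical [10].
- Chatterjee, Diaconis and Sly [6] treat doubly stochastic matrices, and Wu [16] treats tables with equal margins.
- The enumeration formula of Barvinok and Hartigan [3] and the results of Lyu and Mukherjee [13] concern typical tables with comparable entries.
- The Stein bounds in [7] are aimed at sparse balanced tables.
- Closest to our work, Dittmer, Lyu and Pak [11] prove geometric limits inside a block of exchangeable cells whose size is much larger than $(m+n)\log N$, where $N$ is the sum of all entries. This covers the cloned margins in Barvinok's question. For smaller blocks in their model they conjecture a normal limit.

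In this paper we remove the regularity assumptions. The table may be sparse in one part and arbitrarily dense in another, its margins may all be distinct, and $m/n$ is unrestricted.

### 1.2. Approach

We work directly with ratios of numbers of tables, and use no asymptotic enumeration formula.

A distribution on the nonnegative integers is geometric when it is both log-concave and log-convex. Log-concavity of an entry follows from the theory of Lorentzian polynomials [4, 5]. For approximate log-convexity we use switchings, in the tradition of McKay [14], which move $d$ units around a rectangle. Since $d$ is arbitrary, the size of the entry plays no role. The error is controlled by comparing the entry with those in larger rows and columns.

To identify the parameters, we show that the matrix of probabilities $\mathbb P(X_{ij}\ge1)$ is close to a matrix of rank one. We then prove that the equations defining the typical table are stable in the maximum norm, with a constant independent of the dimensions.

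Section 2 states the results, and Section 3 collects the tools. Section 4 proves independence, and Section 5 identifies the parameters and treats the bits. Section 6 deals with large entries. Section 7 covers real-valued tables and gives examples.

## 2. Main Results

### 2.1. Integer-valued tables

Let $r$ and $c$ be vectors of positive integers with equal totals. Let $\Sigma(r,c)$ be the number of $(r,c)$-contingency tables, and let $X$ be a uniformly random one. For a set $S$ of cells, write $X_S=(X_e)_{e\in S}$. The letter $C$, and the constant in $O(\cdot)$, denote absolute constants which may change from line to line.

The distribution $\mathrm{Geo}(q)$ has mass $(1-q)q^k$ at $k=0,1,\dots$. For a cell $e=(i,j)$ put
$$
\mu_e=\mathbb EX_e,\qquad q_e^*=\frac{\mu_e}{1+\mu_e},\qquad
\ell_e=\frac1{\#\{i':r_{i'}\ge r_i\}}+\frac1{\#\{j':c_{j'}\ge c_j\}} .
$$
Let $G^*$ be a table of independent $\mathrm{Geo}(q^*_e)$ entries, so that $\mathbb EG^*=\mathbb EX$.

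**Theorem 2.1.** *For all margins and every set $S$ of cells,*
$$
d_{TV}(X_S,G^*_S)\le C\Big(\sum_{e\in S}\ell_e\Big)^{1/2}.
$$

If the margins are listed in decreasing order, then $\ell_{ij}\le 1/i+1/j$. So the theorem applies to any $o(t)$ entries outside the first $t$ rows and columns.

### 2.2. The typical table and the least significant bits

Let $g(x)=(x+1)\log(x+1)-x\log x$. The typical table $Z=(z_{ij})$ maximizes $g(Z)=\sum g(z_{ij})$ among nonnegative real matrices with margins $(r,c)$. By [2, Lemma 2.2] its entries are positive, and
$$
q_{ij}:=\frac{z_{ij}}{1+z_{ij}}=\alpha_i\beta_j
$$
for some positive $\alpha_i,\beta_j$. Let $G$ be a table of independent $\mathrm{Geo}(q_e)$ entries. Define
$$
W=\min\Big(\max_i\sum_jq_{ij},\ \max_j\sum_iq_{ij}\Big),\qquad \omega=\frac{\log(2+W)}{\sqrt W}.
$$
Thus $W$ is large when some row and some column of $G$ are expected to have many nonzero entries. We always have $W\ge1/2$, so $\omega\le C$. If $r_i\ge\rho n$ and $c_j\ge\rho m$ for all $i,j$, then $W\ge\frac{\rho}{1+\rho}\min(m,n)$, however large the margins are.

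**Theorem 2.2.** *For all margins and every cell $e$,*
$$
\Big|\log\frac{q_e^*}{q_e}\Big|+\Big|\log\frac{\mathbb P(X_e\ge1)}{q_e}\Big|\le C\omega .
$$

**Theorem 2.3.** *For all margins, every set $S$ of cells, and every $Q\in\{2,3,\dots,\infty\}$,*
$$
d_{TV}(X_S\bmod Q,\ G_S\bmod Q)\le C\omega\Big(\sum_{e\in S}\min(Q,1+z_e)^2\Big)^{1/2},
$$
*where $x\bmod\infty=x$.*

No cell is excluded from Theorem 2.3. Fix $|S|$ and $\delta>0$, and let $W\to\infty$. The lowest $(\frac12-\delta)\log_2W$ bits of the entries in $S$ are then asymptotically independent. Bit $k=0,1,\dots$ of $X_e$ is asymptotically $\mathrm{Bern}\big(q_e^{2^k}/(1+q_e^{2^k})\big)$. This is the description of the bits suggested in [8].

The next two results need no assumption on $W$. The first covers entries of bounded typical size, and the second covers entries of any size.

**Corollary 2.4.** *For all margins and every set $S$ of cells,*
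$$
d_{TV}(X_S,G_S)\le C\Big(\sum_{e\in S}(1+z_e)^2\,\ell_e\log^2(2+1/\ell_e)\Big)^{1/2}.
$$

**Theorem 2.5.** *Fix $\delta>0$, and let $m,n\to\infty$ with arbitrary margins listed in decreasing order. Uniformly over $i\ge\delta m$ and $j\ge\delta n$,*
$$
\mu_{ij}=z_{ij}+o(1+z_{ij}).
$$
*Consequently $d_{TV}(X_S,G_S)\to0$ for any bounded number of such cells.*

**Remark 2.6.** Use $\mathrm{Bern}(q_e/(1+q_e))$ as a rejection sampling proposal for the parity of $X_e$. By Theorem 2.2, the likelihood ratio is bounded by an absolute constant for all margins. The corresponding bound in [8, §2.2], for a parameter depending only on the column, is $m+2$.

**Remark 2.7.** One case is left open. Suppose that $\ell_e\to0$, that $z_e$ is too large for Theorem 2.3 and Corollary 2.4, and that Theorem 2.5 does not apply. Theorem 2.1 still shows that $X_e$ is asymptotically geometric, but we do not prove in general that its mean is asymptotic to $z_e$.

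### 2.3. Tables with a heavy corner

Dittmer, Lyu and Pak [11] take $r=c$, with $\lfloor n^\delta\rfloor$ margins equal to $\lfloor B\rho n\rfloor$ followed by $n$ margins equal to $\lfloor\rho n\rfloor$. Put $B_c=1+\sqrt{1+1/\rho}$.

**Corollary 2.8.** *Fix $\rho>0$, $B>B_c$ and $0<\delta<1$. Then $n^{\delta-1}X_{11}$ converges in distribution to an exponential random variable with mean $\rho(B-B_c)$.*

For $\delta>1/2$ this is proved in [11]. For $\delta<1/2$ it disproves [11, Conjecture 3.2], which predicts a normal limit.

### 2.4. Real-valued tables

**Corollary 2.9.** *Let $X$ be uniform on the nonnegative real matrices with given positive real margins. Then Theorem 2.1 holds with $G^*$ replaced by independent exponential random variables with means $\mathbb EX_e$.*

## 3. Background

### 3.1. Contingency tables

In the lemmas of Sections 3–5 some margins may be zero. Write
$$
F_e(x)=\mathbb P(X_e\ge x),\qquad \pi_e=F_e(1).
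$$
For a nonnegative integer matrix $y$ with margins $(r',c')$, subtracting $y$ gives
$$
\mathbb P(X\ge y)=\Sigma(r-r',c-c')/\Sigma(r,c).\tag{3.1}
$$
Given this event, $X-y$ is a uniform table with the reduced margins.

**Lemma 3.1.**

(a) *For $e\in S$ and any $y$, the sequence $x\mapsto\mathbb P(X_e=x,\ X_{S\setminus e}=y)$ is log-concave with no internal zeros.*

(b) *$F_e$ is log-concave, and $F_e(x+x')\le F_e(x)F_e(x')$. Moreover*
$$
\pi_e\le\mu_e\le\pi_e(1+\mu_e),\qquad \mathbb EX_e^2\le\mu_e+2\mu_e^2.
$$

(c) *If $T$ counts the nonzero entries in a fixed subset of one row, or of one column, then $\operatorname{Var}T\le\mathbb ET$.*

*Proof.* For any nonnegative integers $k_{ij}$, the polynomial
$$
\prod_{i,j}\sum_{l=0}^{k_{ij}}u_i^lv_j^{k_{ij}-l}
$$
is denormalized Lorentzian [5, §4.3]. We use two consequences for its coefficients $A(\nu)$; see [5, Definition 4.1, Proposition 4.2, Lemma 4.7].

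- $A$ is log-concave with no internal zeros along every direction $\mathbf 1_a-\mathbf 1_b$.
- For every nonnegative exponent vector $\nu$, the matrix $(A(\nu+\mathbf 1_a+\mathbf 1_b))_{a,b}$ has at most one positive eigenvalue.

For (a), take $k=0$ on $S$ and $k=N$ elsewhere. The number of tables with prescribed values on $S$ is a coefficient. Raising the value at $(i,j)$ by one lowers the exponent of $u_i$ and raises that of $v_j$ by one.

Tail sums preserve log-concavity, and $F_e(0)=1$, which gives the first sentence of (b). The inequalities follow from $\mu_e=\sum_{x\ge1}F_e(x)$ and $\mathbb E\binom{X_e}2=\sum_{x,x'\ge1}F_e(x+x')$.

For (c), let the cells be $\{i\}\times J$. If $r_i\le1$ then $T\le 1$ and the claim is clear. Otherwise take all $k_{ij}=N$, and let $\nu$ be the exponent corresponding to $(r,c)$ with the power of $u_i$ lowered by two. Restrict the quadratic form to $\mathbf 1_{u_i}$ and $\sum_{j\in J}\mathbf 1_{v_j}$. By (3.1) it becomes
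$$
\Sigma(r,c)\begin{pmatrix}1&\mathbb ET\\ \mathbb ET&\mathbb E[T(T-1)]+\sum_{j\in J}F_{ij}(2)\end{pmatrix}.
$$
The determinant is nonpositive, so $\mathbb E[T(T-1)]\le(\mathbb ET)^2$. ∎

The next lemma is a standard use of symmetric unimodal sequences.

**Lemma 3.2.** *Suppose $j'\ne j$ and $c_{j'}\ge c_j$. Conditionally on all entries outside columns $j$ and $j'$, and for every $d\geq1$,*
$$
\mathbb P(X_{ij}\ge d>X_{ij'})\le\mathbb P(X_{ij'}\ge d>X_{ij}).
$$
*The same holds for rows. In particular, $F_{ij}(d)$ and $\mu_{ij}$ do not decrease when we pass to a row or column whose sum is at least as large.*

*Proof.* The conditioning fixes $t_l=X_{lj}+X_{lj'}$ for each row $l$. The number of completions with $(X_{ij},X_{ij'})=(x,x')$, where $x+x'=t_i$, is the coefficient of $u^{c_j-x}$ in $\prod_{l\ne i}(1+u+\dots+u^{t_l})$. These coefficients are symmetric and unimodal, and $c_j-x$ lies at distance $\frac12|(c_j-c_{j'})-(x-x')|$ from their center. If $x>x'$, exchanging $x$ and $x'$ does not increase this distance. ∎

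### 3.2. Geometric random variables

Let $d_H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ be the Hellinger distance. Recall that $d_{TV}\le d_H$, and that $d_H^2$ is subadditive over independent coordinates. For a probability mass function $p$ on $\mathbb N_0^S$, define
$$
\mathcal D_e(d,\theta)=\sum_{y\in\mathbb N_0^S}\Big(\sqrt{p(y+d\mathbf 1_e)}-\sqrt{\theta\,p(y)}\Big)^2 .
$$
By the triangle inequality,
$$
\sqrt{\mathcal D_e(d,\theta')}\le\sqrt{\mathcal D_e(d,\theta)}+|\sqrt\theta-\sqrt{\theta'}|.\tag{3.2}
$$

**Lemma 3.3.** *Let $\gamma$ be the product of the distributions $\mathrm{Geo}(t_e)$, $e\in S$, where $0<t_e<1$.*

(a) *For $2\le Q\le\infty$,*
$$
d_H^2(p\bmod Q,\gamma\bmod Q)\le C\sum_e\min\big(Q,(1-t_e)^{-1}\big)^2\,\mathcal D_e(1,t_e).
$$

(b) *If positive integers $L_e$ satisfy $t_e^{L_e}\le\frac12$ and $t_e^{L_e-1}\ge\frac15$, then*
$$
d_H^2(p,\gamma)\le C\sum_e\max_{1\le d\le L_e}\mathcal D_e(d,t_e^d).
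$$

*Proof.* Put $f=\sqrt{p/\gamma}$. Then $d_H^2(p,\gamma)=2(1-\mathbb E_\gamma f)\le2\operatorname{Var}_\gamma f$, and
$$
\mathcal D_e(d,t_e^d)=\sum_y\gamma(y+d\mathbf 1_e)\big(f(y+d\mathbf 1_e)-f(y)\big)^2.
$$
By the Efron–Stein inequality [12], the variance of a function of independent variables is at most the sum of the expected variances in each variable.

In one variable, let $\nu(k)\propto t^k$ on $0\le k<Q$. We have
$$
\sqrt{\nu(k)}\,(f(k)-f(0))=\sum_{l=1}^kt^{(k-l)/2}\sqrt{\nu(l)}\,(f(l)-f(l-1)).
$$
Young's convolution inequality therefore gives
$$
\operatorname{Var}_\nu f\le\min\Big(Q,\frac2{1-t}\Big)^2\sum_{1\le k<Q}\nu(k)(f(k)-f(k-1))^2.\tag{3.3}
$$

For (a), apply these facts to the distributions of the residues. The sum obtained from (3.3) is at most $\mathcal D_e(1,t_e)$, by applying
$$
\Big(\sqrt{\textstyle\sum a_l}-\sqrt{\textstyle\sum b_l}\Big)^2\le\sum(\sqrt{a_l}-\sqrt{b_l})^2
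$$
within each residue class.

For (b), write a $\mathrm{Geo}(t)$ variable as $LK+R$ with $0\le R<L$. Here $K$ and $R$ are independent and $K$ is $\mathrm{Geo}(t^L)$. The case $L=2$ is the decomposition used in [8]. By (3.3), $K$ contributes at most $16\,\mathcal D_e(L,t^L)$. Each value of $R$ has probability at most $5/L$. Writing the variance as a sum over pairs of values shows that $R$ contributes at most $\frac5L\sum_{d<L}\mathcal D_e(d,t^d)$. ∎

Taking $p=\mathrm{Geo}(t')$ in (a) gives
$$
d_H(\mathrm{Geo}(t),\mathrm{Geo}(t'))\le C\,\frac{|\sqrt t-\sqrt{t'}|}{1-t}.\tag{3.4}
$$
Let the two means be $x\le x'$. Using the smaller parameter as $t$ in (3.4), we obtain
$$
d_H(\mathrm{Geo}(t),\mathrm{Geo}(t'))\le C\,\frac{x'-x}{\sqrt{x'(1+x')}}.\tag{3.5}
$$

## 4. Proof of Independence

From now on $p$ is the mass function of $X_S$. Fix $e=(i,j)\in S$ and $d\ge1$. Let $I$ be a set of rows and $J$ a set of columns, none of which meets $S$. Let $U,V,Y$ count the entries of size at least $d$ in $\{i\}\times J$, in $I\times\{j\}$ and in $I\times J$, respectively. Put
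$$
\varepsilon=\mathbb E\Big[\mathbf 1(X_e\ge d)\Big(\frac1{U+1}+\frac1{V+1}+\frac1{Y+1}\Big)\Big].
$$

**Lemma 4.1.** *With $\theta=F_e(d)$, we have $\sqrt{F_e(2d)}\ge\theta-\varepsilon$ and $\mathcal D_e(d,\theta)\le6\varepsilon$.*

*Proof.* Assume $\theta>0$. For $(i',j')\in I\times J$, an *up-move* adds $d$ at $(i,j)$ and $(i',j')$, and subtracts $d$ at $(i,j')$ and $(i',j)$. A *down-move* is its inverse. A table admits $UV$ up-moves, and it admits $Y$ down-moves if $X_e\ge d$. An up-move increases $Y$ by at most one. A down-move increases each of $U$ and $V$ by at most one.

Let $\Omega(y)$ be the set of tables with $X_S=y$. Let each table divide a unit weight equally among its down-moves, or among its up-moves. Counting the weight received gives
$$
|\Omega(y+d\mathbf 1_e)|\ge\sum_{\Omega(y)}\frac{UV}{Y+1},\qquad
|\Omega(y)|\ge\sum_{\Omega(y+d\mathbf 1_e)}\frac{Y}{(U+1)(V+1)}.\tag{4.1}
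$$
By Cauchy–Schwarz,
$$
\sqrt{|\Omega(y)|\,|\Omega(y+2d\mathbf 1_e)|}\ge\sum_{\Omega(y+d\mathbf 1_e)}\sqrt{\frac U{U+1}\cdot\frac V{V+1}\cdot\frac Y{Y+1}}.
$$
Each summand is at least $1-\frac1{U+1}-\frac1{V+1}-\frac1{Y+1}$. Put $u_k(y)=\sqrt{p(y+kd\mathbf 1_e)}$ and sum over $y$ to get
$$
\langle u_0,u_2\rangle\ge\theta-\varepsilon .
$$
Since $\|u_0\|=1$ and $\|u_2\|^2=F_e(2d)$, the first claim follows.

Lemma 3.1 gives $\|u_2\|\le\theta$, and also $u_1^2\ge u_0u_2$ pointwise. Hence
$$
\|u_2-\theta u_0\|^2\le2\theta\varepsilon,\qquad
\|u_1-\sqrt{u_0u_2}\|^2\le\sum_y(u_1^2-u_0u_2)\le\varepsilon .
$$
Finally, $|\sqrt{u_0u_2}-\sqrt\theta u_0|\le|u_2-\theta u_0|/\sqrt\theta$ pointwise. Therefore $\|u_1-\sqrt\theta u_0\|\le(1+\sqrt2)\sqrt\varepsilon$. ∎

**Lemma 4.2.** *Suppose $I$ and $J$ are nonempty, every row in $I$ has sum at least $r_i$, and every column in $J$ has sum at least $c_j$. Then $\varepsilon\le2/|I|+2/|J|$ for every $d$.*

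*Proof.* Let $\xi_f=\mathbf 1(X_f\ge d)$ and $T=\xi_e+U$, with the convention $0/0=0$. Fix $j'\in J$. When exactly one of $\xi_e,\xi_{ij'}$ equals one, $T$ is determined by the entries outside columns $j$ and $j'$. So Lemma 3.2 gives $\mathbb E[\xi_e/T]\le\mathbb E[\xi_{ij'}/T]$. Summing over $j'$ gives $\mathbb E[\xi_e/(U+1)]\le1/|J|$. In the same way $\mathbb E[\xi_e/(V+1)]\le1/|I|$.

Choose $k=\min(|I|,|J|)$ cells $(i_l,j_l)$ of $I\times J$ in distinct rows and columns, and let $Y_l=\sum_{l'\ne l}\xi_{i_{l'}j_{l'}}$. This sum involves neither the columns $j,j_l$ nor the rows $i,i_l$. Two applications of Lemma 3.2 give
$$
\mathbb E\frac{\xi_e}{Y+1}\le\mathbb E\frac{\xi_{ij}}{Y_l+1}\le\mathbb E\frac{\xi_{ij_l}}{Y_l+1}\le\mathbb E\frac{\xi_{i_lj_l}}{Y_l+1}.
$$
The last expressions sum over $l$ to at most one, so the first is at most $1/k$. ∎

*Proof of Theorem 2.1.* We may assume $\sum_{e\in S}\ell_e\le1/80$. Fix $e=(i,j)\in S$, and suppose $k$ rows have sum at least $r_i$. Each of these rows which meets $S$ contributes at least $1/k$ to $\sum_S\ell_f$, so at least $k/2$ of them do not meet $S$. Let $I$ consist of those, and choose $J$ likewise. Lemmas 4.1 and 4.2 give, for every $d$,
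$$
\mathcal D_e(d,F_e(d))\le24\ell_e,\qquad\sqrt{F_e(2d)}\ge F_e(d)-4\ell_e.\tag{4.2}
$$

Let $L$ be the least positive integer with $F_e(L)\le\frac12$, and put $t_e=F_e(L)^{1/L}$. We claim that
$$
t_e^{L-1}\ge\tfrac15,\qquad\mathcal D_e(d,t_e^d)\le C\ell_e\quad(1\le d\le L).\tag{4.3}
$$
For $L=1$ this is immediate, and $t_e=\pi_e>0$. For $L\ge2$, (4.2) gives
$$
F_e(L)\ge F_e(2L-2)\ge\big(\tfrac12-\tfrac1{20}\big)^2\ge\tfrac15.
$$
The sequence $\psi(x)=\log(t_e^x/F_e(x))$ is convex and vanishes at $0$ and $L$. By (4.2), $\psi(2L)\le-2\log(1-20\ell_e)\le C\ell_e$. Convexity gives $-\psi(2L)\le\psi(d)\le0$ for $d\le L$. Now (3.2) and (4.2) prove (4.3).

By Lemma 3.3(b),
$$
d_H^2\Big(X_S,\ \bigotimes_{e\in S}\mathrm{Geo}(t_e)\Big)\le C\sum_{e\in S}\ell_e.\tag{4.4}
$$
It remains to replace $t_e$ by $q_e^*$. The number $t_e$ does not depend on $S$, so (4.4) also applies to $S=\{e\}$. Let $\nu_e$ be the mean of $\mathrm{Geo}(t_e)$, and let $M=\max(\mu_e,\nu_e)$. Cauchy–Schwarz and the second moment bound in Lemma 3.1(b) give
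$$
|\mu_e-\nu_e|\le C\sqrt{\ell_e\,M(1+M)}.
$$
By (3.5), $d_H^2(\mathrm{Geo}(t_e),\mathrm{Geo}(q_e^*))\le C\ell_e$. Summing over $e$ and using (4.4) completes the proof. ∎

## 5. The Typical Table

### 5.1. Ratios of numbers of tables

Let $\sigma_i$ and $\tau_j$ count the nonzero entries in row $i$ and in column $j$. Denote their means by $\bar\sigma_i$ and $\bar\tau_j$, and put
$$
w=\min\big(\max_i\bar\sigma_i,\ \max_j\bar\tau_j\big).
$$
A row with positive sum has $\bar\sigma_i\ge1$, and similarly for columns. Call a cell *admissible* if its row and column sums are positive. For such a cell $e$, a superscript $e$ refers to the margins obtained by lowering these two sums by one.

**Lemma 5.1.** *For every admissible cell $e$ and every row $i$, we have $|\sqrt{\bar\sigma_i^e}-\sqrt{\bar\sigma_i}|\le4$. The same holds for columns, and hence for $w$.*

*Proof.* Let $e=(k,j)$ and $e'=(k,j')$ be distinct admissible cells. Consider pairs consisting of a table with margins reduced at $e$ and a nonzero cell in its column $j'$. Move one unit from that cell to column $j$, within the same row. This is a bijection onto pairs consisting of a table with margins reduced at $e'$ and a nonzero cell in its column $j$.

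The move changes $\sigma_i$ by at most one, and only if it takes place in row $i$. Averaging $\sigma_i$ over the pairs gives
$$
|\bar\sigma_i^e-\bar\sigma_i^{e'}|\le\frac{\pi^e_{ij'}}{\bar\tau^e_{j'}}+\frac{|\operatorname{Cov}^e(\sigma_i,\tau_{j'})|}{\bar\tau^e_{j'}}+\frac{|\operatorname{Cov}^{e'}(\sigma_i,\tau_j)|}{\bar\tau^{e'}_j}.\tag{5.1}
$$
Expanding $\mathbb E[\sigma_k\sigma_i]$ by means of (3.1) gives
$$
\Big|\sum_j\frac{\pi_{kj}}{\bar\sigma_k}\,\bar\sigma_i^{(k,j)}-\bar\sigma_i\Big|\le\mathbf 1(i=k)+\frac{|\operatorname{Cov}(\sigma_i,\sigma_k)|}{\bar\sigma_k},\tag{5.2}
$$
where the sum is over admissible cells.

By Lemma 3.1(c), each covariance term is at most the square root of the corresponding mean of $\sigma_i$. So both inequalities imply one of the form $|x-y|\le1+\sqrt x+\sqrt y$, and this implies $|\sqrt x-\sqrt y|\le2$. The sum in (5.2) is a weighted average of the numbers compared in (5.1), and the lemma follows. ∎

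**Lemma 5.2.** *If $(i,j)$ and $(k,j)$ are admissible, then*
$$
\log\frac{\pi_{ij}}{\pi_{kj}}=\log\frac{\bar\sigma_i}{\bar\sigma_k}+O(w^{-1/2}).
$$

*Proof.* Assume $i\ne k$. Lowering the margins at $(i,j)$ and $(k,l)$ has the same effect as lowering them at $(k,j)$ and $(i,l)$. Summing (3.1) over $l$ gives the exact identity
$$
\pi_{ij}\,\bar\sigma_k^{(i,j)}=\pi_{kj}\,\bar\sigma_i^{(k,j)}.\tag{5.3}
$$
Both $\bar\sigma_i^{(k,j)}$ and $\bar\sigma_i$ are at least one, so by Lemma 5.1 they are within a factor $25$ of each other. Thus $\pi_{ij}/\pi_{kj}$ is within a factor $625$ of $\bar\sigma_i/\bar\sigma_k$. This proves the lemma for bounded $w$.

Choosing $k$ to maximize $\bar\sigma_k$, and arguing likewise for columns, we also obtain for all nonzero margins
$$
\pi_{ij}\le625\min(\bar\sigma_i,\bar\tau_j)/w.\tag{5.4}
$$

Now let $w$ exceed a large absolute constant. We claim that
$$
\operatorname{Var}\sigma_i\le C\bar\sigma_i^2/\sqrt w,\tag{5.5}
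$$
and similarly for columns. If $\bar\sigma_i\ge\sqrt w$, this follows from Lemma 3.1(c). Otherwise Lemma 3.1(b) and (5.4) give
$$
r_i-\bar\sigma_i=\sum_j(\mu_{ij}-\pi_{ij})\le\sum_j\pi_{ij}\mu_{ij}\le625\,r_i/\sqrt w.
$$
In that case $r_i\le2\bar\sigma_i$, and $\operatorname{Var}\sigma_i\le\mathbb E(r_i-\sigma_i)^2\le r_i(r_i-\bar\sigma_i)$ proves the claim.

By Lemma 5.1, $w^e\ge w/2$ for every admissible $e$. So (5.4) and (5.5) also hold, up to constants, for the reduced margins. Substitute them in (5.1) and (5.2) with $i\ne k$. Both right sides are then $O(\bar\sigma_i/\sqrt w)$, and hence
$$
\bar\sigma_i^{(k,j)}=\bar\sigma_i\big(1+O(w^{-1/2})\big).
$$
The same holds with $i$ and $k$ exchanged, and (5.3) completes the proof. ∎

**Lemma 5.3.** *If the margins are positive and $|S|\le w/2500$, then $\mathcal D_e(1,\pi_e)\le C/w$ for every $e\in S$.*

*Proof.* Let $e=(i,j)$. Apply Lemma 4.1 with $d=1$, taking for $I$ and $J$ all rows and columns which do not meet $S$. Then
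$$
\varepsilon=\pi_e\,\mathbb E^e\Big[\frac1{U+1}+\frac1{V+1}+\frac1{Y+1}\Big]\le3\pi_e .
$$
So we may assume that $L=\pi_ew/2500$ exceeds a large absolute constant.

By (5.4), $\bar\sigma_i\ge4L$. By Lemma 5.1, $\bar\sigma_i^e\ge2L$ and $w^e\ge w/2$. Applying (5.4) to the reduced margins gives
$$
\mathbb E^eU\ge\bar\sigma_i^e\,(1-1250|S|/w)\ge L.
$$
By Lemma 3.1(c) and Chebyshev's inequality, $\mathbb P^e(U<L/2)\le4/L$. The same holds for $V$.

The first inequality in (4.1), summed over $y$ for the reduced margins, gives $\mathbb E^e[UV/(Y+1)]\le1$. So $1/(Y+1)$ contributes at most $4/L^2$ on the event $U,V\ge L/2$. Altogether $\varepsilon\le C\pi_e/L\le C/w$. ∎

**Lemma 5.4.** *For positive margins and every cell $e$, we have $\log(\pi_e/q_e^*)=O(w^{-1/2})$.*

*Proof.* Lemma 3.1(b) gives $\pi_e/2\le q_e^*\le\pi_e$, so we may assume that $w$ is large. Take $S=\{e\}$. Then
$$
(1+\mu_e)(\pi_e-q_e^*)=\sum_xx\big(\pi_ep(x)-p(x+1)\big)\le2\sqrt{\mathcal D_e(1,\pi_e)\,\pi_e\,\mathbb EX_e^2}.
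$$
Here we used Cauchy–Schwarz and $\sum_xx^2p(x+1)\le\pi_e\mathbb EX_e^2$, which follows from $F_e(x+1)\le\pi_eF_e(x)$. Since $\mathbb EX_e^2\le2\pi_e(1+\mu_e)^2$, Lemma 5.3 gives $\pi_e-q_e^*\le C\pi_e/\sqrt w$. ∎

### 5.2. Stability

The next lemma is deterministic. Let $\zeta(s)=\sum_{k\ge1}\exp(-ks)$, which is the mean of $\mathrm{Geo}(\exp(-s))$.

**Lemma 5.5.** *Let $s$ and $s^*$ be matrices with positive entries, where $s_{ij}=\lambda_i+\lambda'_j$. Suppose that $(\zeta(s_{ij}))$ and $(\zeta(s^*_{ij}))$ have the same margins, and that for some real numbers $a_i,b_j$ and some $0<\eta\le\eta_0$,*
$$
|s^*_{ij}-s_{ij}-(a_i-b_j)|\le\eta\quad\text{for all }i,j.
$$
*Then $|s^*_{ij}-s_{ij}|\le C'\eta\log(2+1/\eta)$ for all $i,j$, where $C'$ depends only on $\eta_0$.*

*Proof.* Place row $i$ at the point $a_i$ and column $j$ at the point $b_j$. Let $x$ be any other real number. Say that $(i,j)$ *crosses* $x$ if $x$ lies between $a_i$ and $b_j$. We show that the points crossed by some cell form a set of measure at most $C'\eta\log(2+1/\eta)$. This bounds every $|a_i-b_j|$ and proves the lemma.

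Put $\chi_{ij}=\operatorname{sgn}(a_i-b_j)\big(\zeta(s_{ij})-\zeta(s^*_{ij})\big)$. Equality of the margins gives
$$
\sum_{f\text{ crosses }x}\chi_f=\sum_{i,j}\big(\mathbf 1(a_i>x)-\mathbf 1(b_j>x)\big)\big(\zeta(s_{ij})-\zeta(s^*_{ij})\big)=0.\tag{5.6}
$$
Call $(i,j)$ *long* if $|a_i-b_j|\ge2\eta$, and *short* otherwise. Let $\mathcal K$ be the set of powers $1,2,4,\dots$ not exceeding $\max(1,1/\eta)$, and put
$$
v_f=\sum_{k\in\mathcal K}k^2\exp(-ks_f).
$$

*Long cells.* By convexity of $\zeta$, a long cell satisfies
$$
\chi_f\ge\zeta(s_f)-\zeta(s_f+\eta)=\sum_{l\ge1}\exp(-ls_f)(1-\exp(-l\eta))\ge\eta v_f/C_1.\tag{5.7}
$$
The last step groups the terms $k/2<l\le k$ for $k\in\mathcal K$. The constants $C_1$ here and $C_2$ below depend only on $\eta_0$.

*Short cells.* A short cell with $s_f\ge6\eta$ satisfies
$$
|\chi_f|\le3\eta\,|\zeta'(s_f-3\eta)|\le C_2\eta v_f.\tag{5.8}
$$
If $s_f\ge1$, this follows from the term $k=1$ of $v_f$. If $s_f<1$, use $|\zeta'(s_f-3\eta)|\le4/s_f^2$ and the term with $1/(2s_f)<k\le1/s_f$.

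Suppose $(i,j)$ and $(i',j')$ are both short and have $s<6\eta$. Then $s_{ij'}<s_{ij}+s_{i'j'}<12\eta$. Since $s^*_{ij'}>0$, we get $a_i>b_{j'}-13\eta>a_{i'}-15\eta$. So all points crossed by such cells lie in one interval of length $19\eta$. Discard this interval.

*Comparison.* Fix $0<\gamma\le1/4$ with $8\gamma C_1C_2<1$. For each $k\in\mathcal K$, give the rows probabilities proportional to $\exp(-k\lambda_i)$, and give the columns probabilities proportional to $\exp(-k\lambda'_j)$. Call a row or column *near* if its distance from $x$ is less than $2\eta$, and *far* otherwise.

Discard $x$ if, for some $k$, the near rows or the near columns have probability greater than $\gamma$. By Markov's inequality this discards measure at most $8\eta|\mathcal K|/\gamma$.

Fix a remaining $x$ and some $k\in\mathcal K$, and give the cells the product probability. Let $\Lambda$ be the probability of the long crossing cells. Let $P\le\gamma$ be the probability of the near rows above $x$, and $P'\le\gamma$ that of the near columns below $x$. There are three cases.

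- If the far rows above $x$ have probability at least $1/4$, then $\Lambda\ge P'/4$.
- If the far columns below $x$ have probability at least $1/4$, then $\Lambda\ge P/4$.
- Otherwise the far rows below $x$ and the far columns above $x$ each have probability at least $1/2$, so $\Lambda\ge1/4$.

In every case $PP'\le4\gamma\Lambda$. The same holds with above and below exchanged. A short crossing cell has a near row and a near column, so these cells have probability at most $8\gamma\Lambda$. Restoring the normalizations and summing over $k$ gives
$$
\sum_{\text{short crossing}}v_f\le8\gamma\sum_{\text{long crossing}}v_f .
$$
Together with (5.6)–(5.8) and the choice of $\gamma$, this forces both sums to vanish. So no cell crosses $x$. ∎

### 5.3. The least significant bits

*Proof of Theorem 2.2.* Put $s_e=-\log q_e$ and $s_e^*=-\log q_e^*$. The matrices $\zeta(s)=Z$ and $\zeta(s^*)=\mathbb EX$ have the same margins. By Lemmas 5.2 and 5.4,
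$$
s^*_{ij}=-\log(\bar\sigma_i/\bar\sigma_1)-\log\pi_{1j}+O(w^{-1/2}).
$$
Since $w\ge1$, Lemma 5.5 applies with $\eta=Cw^{-1/2}$ and an absolute $\eta_0$. Together with Lemma 5.4 it proves the theorem with $w$ in place of $W$.

In particular, $\pi_e/q_e$ lies between two positive absolute constants. Summing over rows and columns shows that $w/W$ does too. ∎

*Proof of Theorem 2.3.* Since $w$ and $W$ are comparable, the bound is trivial unless $|S|\le w/2500$. In that case Lemma 5.3, Theorem 2.2 and (3.2) give $\mathcal D_e(1,q_e)\le C\omega^2$. Apply Lemma 3.3(a), noting that $(1-q_e)^{-1}=1+z_e$. ∎

*Proof of Corollary 2.4.* The margin equations show that $\alpha_i$ increases with $r_i$ and $\beta_j$ increases with $c_j$. Hence $W\ge q_e/\ell_e$. The function $\log^2(2+x)/x$ is decreasing, so (3.4) and Theorem 2.2 give
$$
d_H^2(G_e^*,G_e)\le C(1+z_e)^2q_e\,\omega^2\le C(1+z_e)^2\ell_e\log^2(2+1/\ell_e).
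$$
Sum over $e\in S$ and apply Theorem 2.1. ∎

## 6. Large Entries

In this section the margins are in decreasing order. We begin with an averaged estimate. The dependence on the size of the margins is removed by omitting a spanning tree of cells, as in Shapiro's bound quoted in [5, Remark 2.6].

**Lemma 6.1.** *The relative entropies satisfy*
$$
\sum_eD_{KL}(G_e^*\,\|\,G_e)\le m(1+\log n)+n(1+\log m).
$$

*Proof.* Since $q_{ij}=\alpha_i\beta_j$, and $\mu=\mathbb EX$ has the margins of $Z$, the left side equals $g(Z)-g(\mu)$. By [5, Theorem 1.1] and [2, Lemma 2.2],
$$
\log\Sigma(r,c)\ge g(Z)-(m+n-1)-\sum_{i\ge2}\log(1+r_i)-\sum_j\log(1+c_j).
$$
The entries with $i,j\ge2$ determine $X$, and a nonnegative integer variable with mean $x$ has entropy at most $g(x)$. Hence $\log\Sigma(r,c)\le\sum_{i,j\ge2}g(\mu_{ij})$.

By Lemma 3.2, $\mu_{i1}\ge r_i/n$ and $\mu_{1j}\ge c_j/m$. Since $g(x)\ge\log(1+x)$,
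$$
g(\mu_{i1})\ge\log(1+r_i)-\log n,\qquad g(\mu_{1j})\ge\log(1+c_j)-\log m.
$$
Combining these inequalities proves the lemma. ∎

*Proof of Theorem 2.5.* Take any sequence of margins and cells $e=(i,j)$ as in the statement. Let $d=\lceil\max(\mu_e,z_e)\rceil$, and put $\theta_f=q_f^d$ and $\theta_f^*=F_f(d)$. Both matrices are nonincreasing in each index.

Theorem 2.1 gives $|\theta_f^*-(q_f^*)^d|\le C\sqrt{\ell_f}$. With Lemma 6.1 and Pinsker's inequality this yields
$$
\sum_f|\theta_f-\theta_f^*|=o(mn).
$$
By averaging, choose $k\in[i/2,i]$ and $l\in[j/2,j]$ so that $|\theta-\theta^*|$ is $o(1)$ at $(k,l)$, on average over row $k$, and on average over column $l$.

The matrix $\theta$ has rank one. We claim that, uniformly over all columns $h$,
$$
\theta^*_{kl}\theta^*_{ih}=\theta^*_{il}\theta^*_{kh}+o(1).\tag{6.1}
$$
Assume $k\ne i$ and $h\ne l$. Apply Lemmas 4.1 and 4.2 to the cell $(k,l)$ of $S=\{(k,l),(i,h)\}$, with $|I|\ge k-2$ and $|J|\ge l-2$. By Cauchy–Schwarz, $\sum_y|p(y+d\mathbf 1_{kl})-\theta^*_{kl}p(y)|=o(1)$. Hence
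$$
\mathbb P(X_{kl}\ge d,\ X_{ih}\ge d)=\theta^*_{kl}\theta^*_{ih}+o(1).
$$
The same argument applies to the cell $(i,l)$ of $\{(i,l),(k,h)\}$. The two joint probabilities are equal by (3.1), which proves (6.1). The transposed statement holds as well.

Suppose that $\theta_e-\theta_e^*\not\to0$. Pass to a subsequence on which both matrices converge at the cells of $\{k,i\}\times\{l,j\}$, with different limits at $e$. By monotonicity their common limit $\gamma$ at $(k,l)$ is positive. By (6.1) the limits differ at $(i,l)$ or at $(k,j)$. After transposing if necessary, the limits at $(i,l)$ are $\lambda\gamma$ and $\lambda^*\gamma$, with $\lambda\ne\lambda^*$ in $[0,1]$. Then, uniformly in $h$,
$$
\theta_{ih}=\lambda\theta_{kh}+o(1),\qquad\theta^*_{ih}=\lambda^*\theta^*_{kh}+o(1).\tag{6.2}
$$

Let $\phi_d(u)=1/\big(d(u^{-1/d}-1)\big)$, with $\phi_d(0)=0$. On a further subsequence $d$ is constant or tends to infinity. In either case $\phi_d$ converges, uniformly on compact subsets of $[0,1)$, to a continuous strictly increasing function. Outside a set of $o(n)$ columns $h$ we have, uniformly,
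$$
z_{ih}/d=\phi_d\big(\lambda\theta_{kh}+o(1)\big),\qquad\mu_{ih}/d=\phi_d\big(\lambda^*\theta_{kh}+o(1)\big).
$$

Of these two sequences, consider the one with the smaller multiplier. That multiplier is less than one. So the sequence is bounded over *all* columns, by (6.2) and the inequality $\mathbb E\xi\le d/(1-\mathbb P(\xi\ge d))$, which holds for variables with submultiplicative tails.

Outside the exceptional columns, this sequence exceeds the other by at most $o(1)$. For nonexceptional $h\le l$ we have $\theta_{kh}\ge\gamma-o(1)$, so there it is smaller by a fixed positive amount. As $l\ge\delta n/2$, this contradicts $\sum_hz_{ih}=\sum_h\mu_{ih}=r_i$.

Thus $q_e^d-(q_e^*)^d\to0$. If $d=1$, both means are at most one and $\mu_e-z_e\to0$. If $d\ge2$, the larger mean $M$ satisfies $\log2\le d\log(1+1/M)\le2$. Then $\log q_e/\log q_e^*\to1$, and so $\mu_e/z_e\to1$. The last assertion of the theorem follows from (3.5) and Theorem 2.1. ∎

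## 7. Other Tables

*Proof of Corollary 2.8.* Put $k=\lfloor n^\delta\rfloor$. By [11, Lemma 5.1], $z_{1,k+1}\to B_c\rho$. Since $W\to\infty$, Theorem 2.2 gives $\mu_{1,k+1}\to B_c\rho$. The first row sum is
$$
k\mu_{11}+n\mu_{1,k+1}=\lfloor B\rho n\rfloor,
$$
so $\mu_{11}\sim\rho(B-B_c)n^{1-\delta}$. Finally $\ell_{11}=2/k\to0$, and Theorem 2.1 applies. ∎

*Proof of Corollary 2.9.* Assume $m,n\ge2$, since otherwise the bound is trivial. Choose integer margins with the same order and the same ties as $(r,c)$, which converge to $(r,c)$ after division by factors $K\to\infty$. The numbers $\ell_e$ are unchanged.

The rescaled uniform integer tables converge weakly to the uniform real table, by Riemann sums in the coordinates $i,j\ge2$. They are bounded, so their means converge too. Hence the rescaled geometric variables converge weakly to the stated exponentials. Total variation distance is lower semicontinuous under weak convergence, so Theorem 2.1 passes to the limit. ∎

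We end with three examples showing the limits of the theorems.

**Remark 7.1 (few rows).** Fix $m$, and take $c_j=1$ and $r_i=n/m$. Then $\mu_e=z_e=1/m$ and $W<1$. Each entry is odd with probability $1/m$, while the geometric variable is odd with probability $1/(m+2)$. So rows and columns must both enter the definitions of $\ell_e$ and $W$.

**Remark 7.2 (many entries).** For $n\times n$ permutation matrices, let $S$ consist of $\lfloor\gamma n\rfloor$ cells of one row, with $0<\gamma\le1$ fixed. Then $\sum_S\ell_e\le2\gamma$. The sum of $X_S$ is at most one, while the sum of $G_S^*$ converges to a Poisson variable with mean $\gamma$. So the condition $\sum_S\ell_e\to0$ cannot be relaxed to a small constant bound.

**Remark 7.3 (many bits).** Take $r=c=(L,1,\dots,1)$ with $n$ ones, and let $L$ be sufficiently large in terms of $n$ and $Q$. Since $z_{11}\ge L-n$, the residue $G_{11}\bmod Q$ is nearly uniform. The margin equations show that $W$ has order $\sqrt n$.

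On the other hand, $L-X_{11}$ counts the other nonzero entries of the first row. Lemma 3.1(c) and Theorem 2.2 give $\operatorname{Var}X_{11}\le CW$. The distance in Theorem 2.3 therefore tends to one when $Q/\sqrt W\to\infty$, and the constant $\frac12$ in the number of bits cannot be improved.
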